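# A short proof of a theorem of Didi Biha, Kerivin and Mahjoub on Steiner polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider series–parallel graphs that can be constructed so that every terminal created by subdividing an edge has a terminal as one of the ends of that edge. A theorem of Didi Biha, Kerivin and Mahjoub states that, for such 2-edge connected graphs, the trivial inequalities and the Steiner partition inequalities describe the Steiner connected subgraph polytope. We give a short, self-contained proof of this theorem and of its counterpart for the dominant of the Steiner tree polytope. The proof is a single induction, which packs trees subject to edge capacities and node demands. It uses no property of facets and does not need 2-edge connectivity. It also yields an integral packing theorem for Steiner trees in the same class of graphs.

*Keywords:* Steiner tree; Steiner partition inequality; Polytope; Tree packing; Series–parallel graph

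## 1. Introduction

Let $G=(V,E)$ be a graph with edge weights, and let $S\subseteq V$ be a set of *terminals*. The *Steiner tree problem* asks for a lightest tree of $G$ that contains $S$. The problem is NP-hard, but Wald and Colbourn [10] solve it in linear time on series–parallel graphs by eliminating nodes of degree two.

Chopra and Rao [2,3] study the dominant of the Steiner tree polytope and introduce the Steiner partition inequalities. Their odd hole inequalities show that these do not suffice on all series–parallel graphs. Didi Biha, Kerivin and Mahjoub [4, Theorem 5.2] show that they do suffice, together with the trivial inequalities, when the graph is also 2-edge connected and the terminals verify a condition called property P. Their argument follows an arbitrary facet through the series–parallel reductions. It relies on a lifting theorem from [2], a result of Balas and Fischetti [1], an analysis of facet coefficients at nodes of degree two, and reduction results for facets, one of which is stated without proof.

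In this paper we prove the theorem by decomposing a feasible point directly into trees. The obstacle is that a terminal of degree two may have to be reached through a nonterminal neighbour. When the terminal is eliminated, we record this as a *demand*, that is, a lower bound on the number of trees containing that neighbour. Terminals and nonterminals can then be eliminated by one and the same formula. The resulting proof uses none of the auxiliary results above, and no other theorem on Steiner trees. It also avoids a step of [4] that does not hold as stated (see Section 4).

Node variables have been used for this problem before. Goemans [5] describes the vertex-weighted Steiner tree polytope of a series–parallel graph, and Margot, Prodon and Liebling [6] give such a description for 2-trees. Our condition (2.2) below is, up to scaling, a sum of constraints of those formulations, but we do not use their integrality. Series–parallel graphs are also treated by Prodon, Liebling and Gröflin [8] in the directed case. Our packing statement is modelled on the theorem of Tutte [9] and Nash-Williams [7] on disjoint spanning trees. What we add is the elimination rule (2.4) and the fact that it preserves the partition condition.

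Section 2 contains the packing theorem, Section 3 derives the two polyhedral descriptions, and Section 4 compares the proof with that of [4]. We first fix the notation.

Graphs are finite, undirected and loopless, and may have parallel edges. We assume $S\neq\emptyset$, since otherwise there is nothing to connect. A *Steiner tree* is a tree of $G$ containing $S$. It need not be minimal, and it may be a single node if $|S|=1$. An edge set $F$ is *Steiner connected* if $S$ lies in one component of $(V,F)$. We write $x^F$ for the incidence vector of $F$, and $x(F)=\sum_{e\in F}x(e)$. The two polyhedra are

$$\mathrm{SCSP}(G,S)=\mathrm{conv}\{x^F \mid F \text{ is Steiner connected}\},$$

$$\mathrm{DSTP}(G,S)=\mathrm{conv}\{x^{E(T)} \mid T \text{ is a Steiner tree}\}+\mathbb R^E_+ .$$

For a partition $\pi$ of $V$, let $\delta(\pi)$ be the set of edges joining different classes. If every class contains a terminal, then $\pi$ is a *Steiner partition*, and

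$$x(\delta(\pi))\geqslant |\pi|-1 \tag{1.1}$$

is its *Steiner partition inequality*. The *trivial inequalities* are $0\leqslant x(e)\leqslant 1$ for $e\in E$.

A graph is *series–parallel* if it can be built from two nodes joined by an edge, using the following operations:

- ($\theta_1$) add an edge parallel to an existing edge;
- ($\theta_2$) replace an edge $(t,w)$ by two edges $(t,v)$ and $(v,w)$, where $v$ is a new node.

As in [4], $S$ verifies *property P* if $G$ has such a construction in which, whenever the new node $v$ in $\theta_2$ is a terminal, at least one of $t$ and $w$ is a terminal.

## 2. Packing trees with node demands

Let $k$ be a positive integer. Let $c:E\to\mathbb Z_+$ be a vector of *capacities* and $d:V\to\{0,\dots,k\}$ a vector of *demands*. We call $d$ *admissible* if

$$\begin{aligned} d(u)&=k &&\text{if } u\in S,\\ d(u)&=0 &&\text{if } u \text{ is neither a terminal nor adjacent to a terminal.}\end{aligned}\tag{2.1}$$

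For a nonempty set $W\subseteq V$, let $\hat d(W)=\max_{u\in W}d(u)$. The *excess* of a partition $\pi$ of $V$ is

$$\varepsilon(\pi)=c(\delta(\pi))+k-\sum_{W\in\pi}\hat d(W).$$

**Theorem 2.1.** *Let $G=(V,E)$ be a series–parallel graph and $S$ a nonempty set of terminals verifying property P. Suppose that $d$ is admissible and that*

$$\varepsilon(\pi)\geqslant 0\quad\text{for every partition }\pi\text{ of }V. \tag{2.2}$$

*Then there are $k$ Steiner trees, not necessarily distinct, such that each edge $e$ lies in at most $c(e)$ of them and each node $u$ lies in at least $d(u)$ of them.*

**Proof.** Fix a construction of $G$ as in property P. We use induction on the number of operations.

Suppose $G$ is a single edge $e=(t,v)$, with $t\in S$. Then (2.2) for the partition $(\{t\},\{v\})$ gives $c(e)\geqslant d(v)$. Take $d(v)$ copies of $G$ and $k-d(v)$ copies of the one-node tree $t$.

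Otherwise, let $G'=(V',E')$ be the graph before the last operation, and let $S'=S\cap V'$. By property P, $S'$ is nonempty, and it verifies property P with respect to $G'$.

*Case 1. The last operation adds an edge $g$ parallel to $f$.* Give $f$ the capacity $c(f)+c(g)$ in $G'$. This preserves (2.1) and (2.2), so induction gives $k$ trees in $G'$. At most $c(f)+c(g)$ of them use $f$. Keep $f$ in at most $c(f)$ of these, and replace it by $g$ in the at most $c(g)$ others.

*Case 2. The last operation subdivides $f=(t,w)$ by a node $v$.* Name the ends of $f$ so that $t$ is a terminal if either end is. If $t\notin S$, then by property P none of $t,v,w$ is a terminal. Hence (2.1) gives

$$t\in S\quad\text{or}\quad d(v)=0. \tag{2.3}$$

Let $a$ and $b$ be the capacities of $(t,v)$ and $(v,w)$, respectively. Define $c'$ and $d'$ on $G'$ by

$$c'(f)=z=\min\{a,\;b,\;a+b-d(v)\},\qquad d'(w)=\max\{d(w),\;d(v)-a+z\}, \tag{2.4}$$

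leaving all other values unchanged.

Condition (2.2) for $(\{v\},V')$ gives $a+b\geqslant d(v)$, so $z\geqslant0$. Since $z\leqslant a$, we have $d'(w)\leqslant k$, and $d'(w)=d(w)$ when $d(v)=0$. Moreover $d'$ is admissible. Indeed, only $t$ and $w$ have different neighbours in $G'$. If $t\in S$, then $w$ is adjacent to the terminal $t$ in $G'$. If $t\notin S$, then no demand has changed and no node has lost a terminal neighbour.

We next verify (2.2) in $G'$. Let $\pi'$ be a partition of $V'$, let $\varepsilon'$ be its excess with respect to $c'$ and $d'$, and let $W$ be the class containing $w$. Extend $\pi'$ to partitions $\pi_w$, $\pi_t$ and $\pi_0$ of $V$ by putting $v$ in the class of $w$, in the class of $t$, and in a class of its own, respectively. It suffices to show that one of these has excess at most $\varepsilon'$.

(i) Suppose $t\in W$. By (2.3), $\hat d'(W)=\hat d(W)$. Since $\delta(\pi_w)=\delta(\pi')$, we get $\varepsilon(\pi_w)\leqslant\varepsilon'$.

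(ii) Suppose $t\notin W$ and $\hat d'(W)=\hat d(W)$. Then

$$\varepsilon(\pi_w)\leqslant\varepsilon'-z+a,\qquad \varepsilon(\pi_t)\leqslant\varepsilon'-z+b,\qquad \varepsilon(\pi_0)=\varepsilon'-z+a+b-d(v).$$

By the choice of $z$, one of the right-hand sides equals $\varepsilon'$.

(iii) Suppose $t\notin W$ and $\hat d'(W)>\hat d(W)$. Then $\hat d'(W)=d(v)-a+z$, so

$$\hat d(W\cup\{v\})\geqslant d(v)=\hat d'(W)+a-z.$$

Passing from $\pi'$ to $\pi_w$ thus adds $a-z$ to the capacity between classes and at least $a-z$ to the sum of the class demands. Hence $\varepsilon(\pi_w)\leqslant\varepsilon'$.

Induction now gives $k$ trees in $G'$ for $c'$ and $d'$. Let $m\leqslant z$ be the number of them that use $f$, and let $q=\max\{0,d(v)-a\}$. We insert $v$ in three steps.

1. In the $m$ trees using $f$, replace $f$ by the path $t,v,w$.
2. Among the other trees, at least $d'(w)-m\geqslant d(v)-a$ contain $w$. Add the pendant edge $(v,w)$ to $q$ of them.
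3. If $m+q<d(v)$, then $t\in S$ by (2.3), so every tree contains $t$. Add the pendant edge $(t,v)$ to $d(v)-m-q$ of the $k-m-q$ trees that do not yet contain $v$.

We obtain $k$ trees of $G$. The edge $(t,v)$ is used $\max\{m,\,d(v)-q\}\leqslant a$ times. The edge $(v,w)$ is used $m+q\leqslant z+q$ times, and $z+q\leqslant b$ by (2.4). The node $v$ lies in at least $d(v)$ trees, and the other demands are met because $d'\geqslant d$ on $V'$. In particular, every tree contains $S$. □

## 3. SCSP(*G*, *S*) and DSTP(*G*, *S*) under property P

We first specialize Theorem 2.1 to demands that vanish outside $S$.

**Corollary 3.1.** *Let $G=(V,E)$ be a series–parallel graph and $S$ a nonempty set of terminals verifying property P. Let $k$ be a positive integer, and let $c\in\mathbb Z^E_+$ satisfy $c(\delta(\pi))\geqslant k(|\pi|-1)$ for every Steiner partition $\pi$. Then there are $k$ Steiner trees that together use each edge $e$ at most $c(e)$ times.*

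**Proof.** Let $d=k$ on $S$ and $d=0$ elsewhere. Consider a partition $\pi$ of $V$ in which exactly $p$ classes meet $S$. Merging the remaining classes into one of these gives a Steiner partition with $p$ classes, and adds no edge to $\delta(\pi)$. Hence $c(\delta(\pi))\geqslant k(p-1)$, which is (2.2). Apply Theorem 2.1. □

We can now prove Theorem 5.2 of [4] and its consequence for the dominant. The graph is not assumed to be 2-edge connected.

**Theorem 3.2.** *Let $G=(V,E)$ be a series–parallel graph and $S$ a nonempty set of terminals verifying property P. Then*

(a) $\mathrm{DSTP}(G,S)$ *is given by the nonnegativity inequalities and the Steiner partition inequalities;*

(b) $\mathrm{SCSP}(G,S)$ *is given by the trivial inequalities and the Steiner partition inequalities.*

**Proof.** If $F$ is Steiner connected and $\pi$ is a Steiner partition, then shrinking the classes of $\pi$ in $(V,F)$ gives a connected graph on $|\pi|$ nodes. So $x^F$ satisfies (1.1), and the listed inequalities are valid in both cases.

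Both systems define rational polyhedra, in which the rational points are dense, and $\mathrm{DSTP}(G,S)$ and $\mathrm{SCSP}(G,S)$ are closed. For the converse it is therefore enough to consider a rational $x\geqslant0$ satisfying all inequalities (1.1). Choose a positive integer $k$ such that $c=kx$ is integral. Corollary 3.1 gives Steiner trees with edge sets $F_1,\dots,F_k$ such that

$$\frac1k\sum_{i=1}^k x^{F_i}\leqslant x. \tag{3.1}$$

This proves (a).

If also $x\leqslant1$, then $c(e)\leqslant k$ for every edge $e$. Add each edge $e$ to further sets $F_i$ until it lies in exactly $c(e)$ of them. The sets remain Steiner connected, and (3.1) becomes an equality. This proves (b). □

## 4. Concluding remarks

We have obtained both polyhedral descriptions from one elimination rule for a node of degree two. Property P is used in that rule to ensure that a node with positive demand is eliminated next to a terminal, which belongs to every tree.

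The proof in [4] has no counterpart of the demand passed to $w$ in (2.4), and this is the place where it needs repair. Let $v_0$ be a terminal of degree two, with edges $f_1=(v_0,v_1)$ and $f_2=(v_0,v_2)$, where $v_1$ is a terminal. Theorem 4.3(b) of [4] asserts that a nontrivial facet defining inequality of SCSP remains facet defining after the following change. The two edges are replaced by one edge $(v_1,v_2)$, which receives the coefficient of $f_2$, and the right-hand side is lowered by the coefficient of $f_1$. This is applied in Case 3 of the proof of Theorem 5.2 of [4], where $v_2$ is not a terminal. In that situation the assertion can fail.

To see this, take $V=\{v_0,v_1,v_2,s\}$ and $S=\{v_0,v_1,s\}$, with edges $f_1$, $f_2$, $g_1=(s,v_1)$, $g_2=(s,v_2)$ and $h=(v_1,v_2)$. This graph is 2-edge connected and series–parallel, and $S$ verifies property P. The Steiner partition $(\{v_1\},\{s\},\{v_0,v_2\})$ gives

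$$x(f_1)+x(g_1)+x(g_2)+x(h)\geqslant2.$$

This inequality defines a facet, since it is tight for the five Steiner connected sets

$$\{f_1,g_1\},\quad\{f_1,f_2,g_1\},\quad\{f_1,f_2,g_2\},\quad\{f_2,g_1,g_2\},\quad\{f_2,g_2,h\},$$

whose incidence vectors are linearly independent. The reduced inequality is $x(g_1)+x(g_2)+x(h)\geqslant1$. It is the sum of the valid inequalities $x(g_1)+x(g_2)\geqslant1$ and $x(h)\geqslant0$, so it does not define a facet of the reduced polytope, which is full dimensional. Theorem 3.2 shows that Theorem 5.2 of [4] is nevertheless true as stated.
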